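# Limits of Zero-Shot Domain Adaptation: A Threshold for Randomly Split Views

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-view methods for domain adaptation try to learn, without target labels, the weights of features that occur only in the target domain. Blitzer, Foster and Kakade proved that this is possible, under a rank condition, when a dimensionality reduction loses no predictive power. One justification for such a reduction is redundancy: for example, a random half of the features may predict almost as well as all of them. Redundancy, however, justifies the reduction only up to a small error $\varepsilon$.

This work determines how much of the guarantee survives that error. We study linear regression in which each feature is shared with the source independently with probability $\delta$. The risk is the worst case over admissible predictors, taken after the shared features are drawn. If $\delta\le 1/2$, then for *every* target distribution that admits a predictor of unit norm, every algorithm has expected risk at least $1-\delta-\varepsilon^2$, even with unlimited source and unlabeled data. The constant $1-\delta$ is optimal. If $\delta>1/2$, the best risk over such distributions drops to zero. Among those with condition number at most $\kappa$ it is $\Theta\big(1/(1+\kappa(\delta-1/2)^2)\big)$, for $\delta$ bounded away from one. For Gaussian features and $\delta\le1/2$, we also show that unlimited source data improves the minimax risk by at most a constant factor, whatever the number of target labels.

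## 1. Introduction

A predictor trained on one domain often meets features in another that it has never seen. Source labels give no direct information about the weights of these *novel* features. Blitzer et al. [2009, 2011] showed how unlabeled data can fill the gap. If the target predictor lies in a known low dimensional subspace, then its weights on the *shared* features determine all of its weights, subject to a rank condition. This permits *zero-shot* learning, which uses no target labels.

The subspace is meant to come from multi-view learning, under either conditional independence or redundancy of the views. Redundancy places the predictor near the subspace rather than in it. Blitzer et al. [2009] assume that the reduction is exact, and remark without proof that their results are stable under perturbation. We ask how much stability any algorithm can have, on the most favorable target distribution, when the views come from a random split of the features.

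An example shows the difficulty. Suppose we train on hotel reviews and test on restaurant reviews, and that most restaurant words, such as *bland* and *overcooked*, never occur in the source. If a random half of the vocabulary predicts the rating well, then we should expect the novel words alone to do so too. A predictor built from those words has no weight on any shared word. Neither does its negative, so source labels cannot tell the two apart. The redundancy that makes the subspace learnable also makes transfer ambiguous.

We turn this into a sharp threshold. Suppose a view hides each feature with probability $q$, at an average loss of at most $\varepsilon$, and each feature is shared with probability $\delta$. The learner may also know a dimensionality reduction that is accurate to the same tolerance $\varepsilon$. We take the worst admissible predictor for each shared set, and then average over the shared set. We normalize so that the trivial predictor has risk one.

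For $\delta\le q$, we find the exact limit of the best zero-shot risk over all target distributions as $\varepsilon\to0$. It is at least $1/2$, and it equals $1-\delta$ for an even split. For $\delta>q$ the limit is zero, but approaching it requires ill-conditioned features: at condition number $\kappa$, the best risk is of order $1/(1+\kappa(\delta-q)^2)$. The obstruction also persists when target labels are available. For Gaussian features and $\delta\le q$, the source is worth only a constant factor in risk at every target sample size. The constants are uniform when $q$ stays away from $0$ and $1$, and $\delta$ stays away from $1$.

Finally, we give examples that match the zero-shot bounds. One of them shows that novel features can be both necessary and learnable whenever $q<\delta<1-q$. This interval is empty for an even split.

### 1.1. Related Work

The closest work is that of Blitzer et al. [2009, 2011]. Their theorems concern exact reductions, such as those obtained from conditional independence, and our bounds do not contradict them. Redundancy is studied by Kakade and Foster [2007] and Foster et al. [2008], and random splits by Nigam and Ghani [2000]. The experiments of Blitzer et al. [2009] split a derived representation rather than the original features, and we make no claim about those data.

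Known lower bounds for adaptation exhibit hard pairs of domains [Ben-David et al., 2010], or give rates in terms of a specified relation between source and target [Kpotufe and Martinet, 2018, Lei et al., 2021]. Recent work on differing feature sets uses target labels and other links between the domains [Kwon and Ham, 2026, Zheng et al., 2026]. For a fixed pair of domains, our zero-shot problem is one of optimal recovery [Micchelli and Rivlin, 1977]. Binev et al. [2017] find the exact error of recovery near a subspace in terms of a principal angle, and the first part of Lemma 3 is a standard variant of such formulas. Our contribution is to show that redundancy limits this angle for every target distribution, and to determine the resulting limits on risk.

We borrow several techniques. Theorem 4 uses the contraction of variance under noise [O'Donnell, 2014]. Lemma 7 uses dropout rescaling [Wager et al., 2013], and a change of basis suggested by span programs [Reichardt, 2009] and quantum lower bounds for counting [Nayak and Wu, 1999]. Our examples draw on noise amplification in random frames [Haikin and Zamir, 2016], additive secret sharing, and the tribes function [Ben-Or and Linial, 1985].

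## 2. The Setting

The input is $X\in\mathbb R^p$. On the target domain, $\Sigma=\mathbb E[XX^\top]$ is invertible, and we rescale the features so that its diagonal entries equal one. Its smallest and largest eigenvalues are $\sigma^2$ and $\Lambda$, and its condition number is $\Lambda/\sigma^2$. Let $\mathcal H$ be the span of $X_1,\dots,X_p$, with the target inner product $\langle g,h\rangle=\mathbb E[gh]$. We write $g\otimes g$ for the operator $h\mapsto\langle g,h\rangle g$. Let $S\subseteq[p]$ be the set of shared features.

**Assumption 1.** *(Common Task) On both domains, $Y$ equals $f=\beta^\top X$ plus independent standard Gaussian noise. On the source, $X_i=0$ for all $i\notin S$.*

For a set $B$ of hidden features, let $\mathcal H_B=\operatorname{span}\{X_i:i\notin B\}$, and let $Q_B$ be the orthogonal projection onto its orthogonal complement in $\mathcal H$. Then $\|Q_Bf\|^2$ is the excess loss of the best linear predictor that avoids $B$.

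Write $B\sim q$ if $B$ contains each index independently with probability $q\in(0,1)$, and define
$$K_q=\mathbb E_{B\sim q}[Q_B].$$
We call $f$ *$\varepsilon$-redundant* if $\langle f,K_qf\rangle\le\varepsilon$. An even random split corresponds to $q=1/2$. The operator $K_q$ increases with $q$, and the events $B=[p]$ and $B=\emptyset$ give
$$q^pI\preceq K_q\preceq (1-(1-q)^p)I.$$

**Assumption 2.** *(Approximate Multi-View Reduction) The learner knows $\varepsilon>0$ and a self-adjoint operator $J$ on $\mathcal H$, with $K_q\preceq J\preceq I$, such that $f$ belongs to*
$$\mathcal F=\{g\in\mathcal H:\ \|g\|\le1,\ \langle g,Jg\rangle\le\varepsilon\}.$$

We call $J$ the *penalty* and the members of $\mathcal F$ *admissible*. The condition $J\succeq K_q$ makes every admissible predictor $\varepsilon$-redundant. The condition $J\preceq I$ makes the reduction approximate, since the penalty tolerates every function of squared norm at most $\varepsilon$. Let $\lambda_1\le\dots\le\lambda_p$ be the eigenvalues of $J$, with orthonormal eigenvectors $e_1,\dots,e_p$.

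**Definition** An *instance* consists of a target distribution of $X$, a penalty $J$ and a tolerance $\varepsilon$. It is *nondegenerate* if some admissible predictor has norm one, that is, if $\lambda_1\le\varepsilon$.

We give the learner the instance, the set $S$, the exact shared weights $\beta_S$, and $n\ge0$ independent labeled target examples. Its minimax risk is
$$\mathrm{Risk}_n(S)=\inf_{\hat f}\ \sup_{f\in\mathcal F}\ \mathbb E\|\hat f-f\|^2 .$$
Source data depend on $\beta$ only through $\beta_S$, so our lower bounds hold for any amount of source and unlabeled data. Our upper bounds concern the limit in which $\beta_S$ is known. We study $\mathbb E[\mathrm{Risk}_n(S)]$ for $S\sim\delta$, where $\delta\in(0,1)$.

### 2.1. Multi-View Penalties

The choice $J=K_q$ assumes redundancy and nothing else. The eigenvectors of $K_q$ are those of the average projection onto a view, so they are the directions found by generalized canonical correlation analysis [Carroll, 1968].

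If $\Pi$ projects orthogonally onto the span of some of these eigenvectors, we may take $J=K_q\Pi+(I-\Pi)$. Every admissible predictor then loses at most $\varepsilon$ under $\Pi$. Conversely, an $\varepsilon$-redundant predictor with this property has penalty at most $2\varepsilon$. This is the approximate form of the dimensionality reduction assumption of Blitzer et al. [2009].

One dimensional reductions can also be built directly. Choose $F(B)\in\mathcal H_B$ for each $B$, with $\bar F=\mathbb E_{B\sim q}F(B)\ne0$, and put
$$J_F=I-\frac{\bar F\otimes\bar F}{\mathbb E\|F\|^2}.$$
By Cauchy–Schwarz,
$$\langle h,\bar F\rangle^2=\big(\mathbb E\langle(I-Q_B)h,F(B)\rangle\big)^2\le\langle h,(I-K_q)h\rangle\ \mathbb E\|F\|^2 .$$
Hence $K_q\preceq J_F\preceq I$. For this penalty,
$$e_1=\frac{\bar F}{\|\bar F\|},\qquad \lambda_1=\frac{\mathbb E\|F-\bar F\|^2}{\mathbb E\|F\|^2},\qquad\lambda_2=\dots=\lambda_p=1. \tag{1}$$

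## 3. Limits of Transfer

We begin with a fixed set of shared features, where the zero-shot risk has an exact formula. We then draw the shared features at random and locate the threshold. The last subsection gives a more general lower bound, which allows target labels and applies on both sides of the threshold.

### 3.1. A Fixed Set of Shared Features

The predictors that the source cannot distinguish from zero form the space $\mathcal H_S$. Define
$$\lambda(S)=\min\{\langle h,Jh\rangle:h\in\mathcal H_S,\ \|h\|=1\},\qquad \eta(S)=\|Q_Se_1\|^2,$$
with $\lambda([p])=\infty$. Thus $\eta(S)$ is the error in reproducing $e_1$ from the novel features alone.

**Lemma 3.** *(Zero-Shot Risk) We have $\mathrm{Risk}_0(S)=\min\{1,\varepsilon/\lambda(S)\}$. If $S\neq[p]$, then*
$$\lambda(S)\le\lambda_1+(1-\lambda_1)\eta(S), \tag{2}$$
*with equality for penalties of the form $J_F$.*

In a nondegenerate instance, accurate transfer therefore requires $\eta(S)\gg\varepsilon$. Losing the shared features must hurt much more than passing to a random view.

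*Proof.* The case $S=[p]$ is immediate. Otherwise, let $h$ attain $\lambda(S)$ and put $t=\min\{1,\varepsilon/\lambda(S)\}$. The predictors $\pm\sqrt t\,h$ are admissible and have the same shared weights. Any estimate has average squared error at least $t$ on this pair.

The zero estimate has risk at most one. Alternatively, let $\hat f$ minimize $\langle g,Jg\rangle$ over $g\in f+\mathcal H_S$, a set determined by $\beta_S$. Then $f-\hat f$ lies in $\mathcal H_S$ and is $J$-orthogonal to $\hat f$, so
$$\lambda(S)\|f-\hat f\|^2\le\langle f-\hat f,J(f-\hat f)\rangle\le\langle f,Jf\rangle\le\varepsilon .$$

For Equation 2, note that
$$J\preceq I-(1-\lambda_1)\,e_1\otimes e_1, \tag{3}$$
with equality for $J_F$. The maximum of $\langle h,e_1\rangle^2$ over unit vectors $h\in\mathcal H_S$ is $1-\eta(S)$. □

**Remark 1.** *(Informative Sources) The ambiguity is not confined to $\beta_S=0$. If $2f\in\mathcal F$, then both $f\pm\frac12\sqrt t\,h$ are admissible, so a quarter of the lower bound holds at the shared weights of $f$.*

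### 3.2. The Threshold

Let
$$\rho=\frac{\delta(1-q)}{q(1-\delta)} .$$
For an even split, $1/(1+\rho)=1-\delta$.

**Theorem 4.** *(Threshold) Suppose Assumptions 1 and 2 hold, and let $S\sim\delta$.*

- *(Few Shared Features) If $\delta\le q$, every nondegenerate instance satisfies*
$$\mathbb E[\mathrm{Risk}_0(S)]\ge\frac1{1+\rho}-\varepsilon^2 .$$
*There are nondegenerate Gaussian instances with $\varepsilon\to0$ and $\mathbb E[\mathrm{Risk}_0(S)]\to1/(1+\rho)$.*

- *(Many Shared Features) If $\delta>q$, there are nondegenerate Gaussian instances with $J=K_q$, $\varepsilon\to0$ and $\mathbb E[\mathrm{Risk}_0(S)]\to0$. If also $\delta<1-q$, then in these instances, with probability tending to one, the projections of all admissible predictors onto the span of the shared features have norm uniformly $o(1)$.*

As $\varepsilon\to0$, the best possible risk thus decreases continuously to $1/2$ at $\delta=q$, and then jumps to zero. Below the threshold, no choice of features, correlations or penalty improves on this curve.

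*Proof.* The examples are in Sections 4.1 and 4.3. We prove the lower bound, for which we may assume $\lambda_1\le\varepsilon<1$.

We first construct an unbiased estimate of $e_1$ from a random view. Let $v=(I-K_q)^{-1}e_1$ and $F(B)=(I-Q_B)v\in\mathcal H_B$. Then $\mathbb EF=e_1$, and
$$m:=\mathbb E\|F\|^2=\langle v,(I-K_q)v\rangle=\langle v,e_1\rangle .$$
Equation 3 and $K_q\preceq J$ give $I-K_q\succeq(1-\lambda_1)e_1\otimes e_1$. Hence $m\ge(1-\lambda_1)m^2$, and
$$\mathbb E\|F-e_1\|^2=m-1\le\frac{\lambda_1}{1-\lambda_1}.$$

Next, couple $S\subseteq B$, independently across coordinates. Let
$$\chi_i^q(B)=\frac{\mathbf 1[i\in B]-q}{\sqrt{q(1-q)}},\qquad\chi_A^q=\prod_{i\in A}\chi_i^q .$$
The functions $\chi^q_A$ form an orthonormal basis under $B\sim q$. The correlation of $\chi_i^q(B)$ and $\chi_i^\delta(S)$ is $\sqrt\rho\le1$, so
$$\mathbb E[\chi_A^q(B)\mid S]=\rho^{|A|/2}\chi_A^\delta(S).$$
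Expanding $F$ in this basis shows that the variance of $\mathbb E[F\mid S]$ is at most $\rho$ times that of $F$. Also $\mathbb E[F\mid S]\in\mathcal H_S$, because $\mathcal H_B\subseteq\mathcal H_S$. Therefore
$$\mathbb E[\eta(S)]\le\mathbb E\big\|e_1-\mathbb E[F\mid S]\big\|^2\le\frac{\rho\lambda_1}{1-\lambda_1}. \tag{4}$$

For $S\ne[p]$, Lemma 3 and $\varepsilon\ge\lambda_1$ give
$$\mathrm{Risk}_0(S)\ge\frac{\lambda_1}{\lambda_1+(1-\lambda_1)\eta(S)} .$$
By Jensen's inequality and Equation 4, the right side has mean at least $1/(1+\rho)$ over all $S$. The excluded set $S=[p]$ contributes $\delta^p\lambda_1$ to that mean. This is at most $\varepsilon^2$, since $\delta^p\le q^p\le\lambda_1\le\varepsilon$. □

**Remark 2.** *(When Novel Features Matter) If $\delta\ge1-q$, each admissible $f$ satisfies $\mathbb E\|Q_{S^c}f\|^2=\langle f,K_{1-\delta}f\rangle\le\varepsilon$. On average, the shared features then suffice to represent it. If $\delta\le q$, zero-shot transfer fails. Theorem 4 shows that throughout the remaining range $q<\delta<1-q$, novel features can be both necessary and learnable.*

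**Remark 3.** *(Order of Quantifiers) As in Blitzer et al. [2009], we ask for a guarantee that covers every admissible predictor on the given pair of domains. This matters. If $f$ is fixed independently of $S$, then $\delta^{-1}\sum_{i\in S}\beta_iX_i$ has mean squared error $(1-\delta)\|\beta\|^2/\delta$, which is at most $\varepsilon/(\delta q\sigma^2)$ by Equation 5 below. Independence between a feature's weight and its being shared is an additional assumption, and our lower bounds do not cover it.*

### 3.3. Training with Target Labels

From now on, fix $\alpha>0$ and suppose $\alpha\le q\le1-\alpha$ and $\delta\le1-\alpha$. The positive constants $c,C$ depend only on $\alpha$. Let $\gamma=\max\{\delta-q,0\}$, and define
$$M=1+\frac{\gamma}{\sigma^2}\min\{1,\ \gamma\Lambda,\ \gamma\log(2p)\},$$
$$a_k=\min\{1,\varepsilon/\lambda_k\},\qquad\psi_n=\max_{1\le k\le p}\min\{a_k,k/n\},$$
where $k/0=\infty$.

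**Theorem 5.** *(Value of the Source) Suppose Assumptions 1 and 2 hold, and let $S\sim\delta$. For every instance and every $n\ge0$,*
$$\mathbb E[\mathrm{Risk}_n(S)]\ge c\,\psi_n/M .$$
*If $\mathbb E[g^4]\le\nu\|g\|^4$ for all $g\in\mathcal H$, as holds with $\nu=3$ for Gaussian features, then $\mathrm{Risk}_n(\emptyset)\le(\nu+2)\psi_n$.*

Under the moment condition, $\psi_n$ is a rate attainable with no source data at all. Unlimited source data can improve it by at most a factor of order $M$, and $M=1$ when $\delta\le q$. Above the threshold, the dependence on the condition number is sharp.

**Corollary 6.** *(Price of Conditioning) Let $\alpha\le q<\delta\le1-\alpha$ and $\kappa\ge1$. Over nondegenerate instances of any dimension with condition number at most $\kappa$,*
$$\frac{c}{1+\kappa\gamma^2}\le\inf\ \mathbb E[\mathrm{Risk}_0(S)]\le\frac{C}{1+\kappa\gamma^2}.$$

The lower bound follows from Theorem 5, since $\psi_0=1$ and $M\le1+\kappa\gamma^2$. The upper bound is proved in Section 4.2.

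The main step toward Theorem 5 limits how quickly the reconstruction loss can grow as more features are hidden.

**Lemma 7.** *(Comparison of Masking Rates) We have $K_\delta\preceq CM\,K_q$.*

Rescaling the surviving weights gives a bound linear in $\gamma$. To obtain the quadratic bound, we combine the predictors for different views with signed coefficients.

*Proof.* By monotonicity we may assume $\delta>q$. Fix $g=\beta^\top X$ and let $R=\langle g,K_qg\rangle$. For $B\sim q$, write
$$g=r(B)+\sum_iw_i(B)X_i,\qquad r(B)=Q_Bg,$$
where $w_i(B)=0$ for $i\in B$. The coefficient vector $z=\beta-w$ of $r$ agrees with $\beta$ on $B$. Hence
$$q\|\beta\|^2+\mathbb E\|z_{B^c}\|^2=\mathbb E\|z\|^2\le R/\sigma^2 .$$
Also $\|w\|^2\le\|\beta_{B^c}\|^2/(1-q)+\|z_{B^c}\|^2/q$. Together these give
$$\|\beta\|^2\le\frac R{q\sigma^2},\qquad\mathbb E\|w\|^2\le\frac R{q\sigma^2}. \tag{5}$$
We prove one bound for each term in the minimum defining $M$.

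*The first term.* Couple $B\subseteq S$. Given $B$, each $i\notin B$ stays outside $S$ independently with probability $t=(1-\delta)/(1-q)$. The predictor $t^{-1}\sum_{i\notin S}w_iX_i$ lies in $\mathcal H_S$. Given $B$, it has mean $g-r$ and variance $(t^{-1}-1)\|w\|^2$. Thus
$$\langle g,K_\delta g\rangle\le R+\frac\gamma{1-\delta}\cdot\frac R{q\sigma^2}.$$

*The second term.* Let $T$ be the linear map sending $\chi_A^q$ to $\chi_A^\delta$ for every $A$. It is an isometry from functions of $B\sim q$ to functions of $S\sim\delta$, also for $\mathcal H$-valued functions, and it fixes constants. Apply $T$ to the decomposition of $g$, and then apply $Q_S$:
$$Q_Sg=Q_S\,(Tr)(S)+Q_S\sum_{i\in S}(Tw_i)(S)\,X_i. \tag{6}$$

Since $w_i$ vanishes when $i\in B$, it is a function of the other coordinates times the unit-norm function
$$\frac{\mathbf 1[i\notin B]}{\sqrt{1-q}}=\sqrt{1-q}-\sqrt q\,\chi_i^q .$$
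The map $T$ acts separately on these two factors, and $\chi_i^\delta=\sqrt{(1-\delta)/\delta}$ when $i\in S$. It follows that
$$\mathbb E\big[\mathbf 1[i\in S](Tw_i)^2\big]=\theta^2\,\mathbb E[w_i^2],$$
where
$$\theta=\sqrt{\delta(1-q)}-\sqrt{q(1-\delta)}\le\frac{\gamma}{2\sqrt{q(1-\delta)}} .$$

For $L>0$, let $E_L$ be the event that $\|Q_S\sum_ib_iX_i\|^2\le L\|b\|^2$ for all $b\in\mathbb R^p$. On $E_L$ we use Equation 6. Off $E_L$ we use $\|Q_Sg\|^2\le\|g\|^2\le p\|\beta\|^2$. By Equation 5,
$$\langle g,K_\delta g\rangle\le2R+\big(2L\theta^2+p\Pr[E_L^c]\big)\frac R{q\sigma^2}. \tag{7}$$
The event $E_\Lambda$ is certain, which gives the second bound.

*The third term.* If $\gamma<q/p$, the probability of any set at rate $\delta$ is at most $(\delta/q)^p\le e$ times its probability at rate $q$. Then $K_\delta\preceq eK_q$. So assume $\gamma\ge q/p$, and take
$$L=\frac{16\log(p/\gamma)}{1-\delta}\le C\log(2p).$$

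We use the matrix Chernoff bound [Tropp, 2012]: if independent positive semidefinite $p\times p$ matrices have norm at most $1/L$, and their sum has mean $\mu I$, then the sum is at least $\mu I/2$ except with probability at most $pe^{-\mu L/8}$.

Let $\Omega=\sum_iX_i\otimes X_i$ and $W=(\Omega+LI)^{-1/2}$. Apply the bound to the operators $\mathbf 1[i\notin S]\,(WX_i)\otimes(WX_i)$, together with $\lceil L\rceil$ equal pieces of $(1-\delta)LW^2$. Their sum has mean $(1-\delta)I$. Except with probability at most $\gamma^2/p$, we obtain
$$\sum_{i\notin S}X_i\otimes X_i+(1-\delta)LI\succeq\frac{1-\delta}2(\Omega+LI).$$
Evaluating at a unit vector $u\perp\mathcal H_S$ gives $\sum_i\langle u,X_i\rangle^2\le L$. By Cauchy–Schwarz this implies $E_L$. Equation 7 now gives the third bound. □

*Proof of Theorem 5.* We first record a form of Assouad's argument. Suppose $\mathcal F\cap\mathcal H_S$ contains a centered $d$-dimensional ball of squared radius $a$, with $d\ge1$. Then
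$$\mathrm{Risk}_n(S)\ge\tfrac1{16}\min\{a,d/n\}. \tag{8}$$
To see this, take orthonormal $h_1,\dots,h_d$ in the span of the ball, and let $s^2=\frac14\min\{a/d,1/n\}$. Draw $f=s\sum_j\pm h_j$ with uniform signs. All these predictors are admissible and have $\beta_S=0$. Flipping one sign changes the law of the data by Kullback–Leibler divergence $2ns^2\le1/2$, and hence by total variation at most $1/2$. Each $\langle\hat f,h_j\rangle$ therefore fails to have the correct sign with probability at least $1/4$. Each failure costs at least $s^2$, which proves Equation 8.

By Lemma 7, $K_\delta\preceq M'J$ for some $1\le M'\le CM$. Fix $k$, and put $\ell=M'\lambda_k$ and $V=\operatorname{span}\{e_1,\dots,e_k\}$.

Suppose $\ell\le1/8$. The quadratic form $\|Q_Sv\|^2$ on $V$ has expected trace at most $k\ell$, so its trace is at most $2k\ell$ with probability at least $1/2$. In that event, $\|Q_Sv\|^2\le4\ell\|v\|^2$ on a subspace of $V$ of dimension at least $k/2$. For $v$ in this subspace, $h=v-Q_Sv\in\mathcal H_S$ satisfies
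$$\|h\|^2\ge\tfrac12\|v\|^2,\qquad\|J^{1/2}h\|\le\|J^{1/2}v\|+\|Q_Sv\|\le3\sqrt\ell\,\|v\| .$$
Thus $v\mapsto h$ is injective and $\langle h,Jh\rangle\le18\ell\|h\|^2$. Equation 8 applies with $d\ge k/2$ and $a=a_k/(18M')$.

Suppose instead that $\ell>1/8$. Then $J\preceq I\preceq8\ell I$. Apply Equation 8 to $\operatorname{span}\{X_i:i\in[k]\setminus S\}$, with $a=a_k/(8M')$. If $d$ is its dimension, the risk is at least $\frac d{16k}\min\{a,k/n\}$, and $\mathbb E[d]=(1-\delta)k$.

In both cases,
$$\mathbb E[\mathrm{Risk}_n(S)]\ge\frac{1-\delta}{576M'}\min\{a_k,k/n\}.$$
Maximizing over $k$ proves the lower bound.

For the upper bound with $n=0$, the zero estimate has risk $a_1=\psi_0$. For $n\ge1$, let $k$ be the largest index with $a_k\ge k/n$, or zero if there is none. For $j\le k$, estimate $\langle f,e_j\rangle$ by the sample mean of $Ye_j$, and estimate the other coefficients by zero. Since $\mathbb E[Y^2e_j^2]\le\nu+1$, the variance is at most $(\nu+1)k/n\le(\nu+1)\psi_n$. The squared bias vanishes if $k=p$. Otherwise it is at most $a_{k+1}=\min\{a_{k+1},(k+1)/n\}\le\psi_n$. □

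## 4. Examples

We now construct the instances promised in Section 3. The first attains the exact risk below the threshold, and the second attains the rate above it. The third uses redundancy alone and makes the novel features necessary. All latent variables are independent standard Gaussians. We omit the rescaling of features to unit variance, which changes neither the spaces $\mathcal H_B$ nor the risk.

### 4.1. One Factor

Let $X_i=U+\xi_i$, and let $\bar X$ be the average of all $p$ features. Let $F(B)$ be the average of the features outside $B$, or zero if there are none. Take $J=J_F$ and $\varepsilon=\lambda_1$.

By symmetry $\bar F=(1-q^p)\bar X$. An average of $m$ features has squared norm $1+1/m$. Binomial concentration therefore gives, as $p\to\infty$,
$$\mathbb E\|F\|^2=1+\frac{1+o(1)}{(1-q)p},\qquad\|\bar F\|^2=1+\frac{1+o(1)}p .$$
By Equation 1, $p\lambda_1\to q/(1-q)$. In particular, $\varepsilon\to0$.

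If there are $m\ge1$ novel features, the projection of $\bar X$ onto their span is a multiple of their average. This gives
$$\eta(S)=1-\frac{1+1/p}{1+1/m},$$
so $p\,\eta(S)\to\delta/(1-\delta)$ in probability. The equality case of Lemma 3 and bounded convergence yield
$$\mathbb E[\mathrm{Risk}_0(S)]\to\frac1{1+\rho}.$$

Here the reduction is the projection onto $\bar X$. It meets the rank condition for perfect transfer in Blitzer et al. [2009] as soon as one feature is shared. Nevertheless, a reduction error of order $1/p$ produces constant risk.

### 4.2. Many Factors

We prove the upper bound in Corollary 6. Fix $0<\tau\le1$, take $p$ large, and put $k=\lfloor(1-q-\gamma/2)p\rfloor$. Let
$$X=GZ+\tau\xi,\qquad Z\in\mathbb R^k,\quad\xi\in\mathbb R^p .$$
We draw the entries of $G$ independently from $N(0,1/p)$, and will fix a good outcome. The choice of $k$ ensures that a typical view has more than $k$ features, while the novel features typically number fewer than $k$.

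Call $B$ *typical* if $|B^c|\ge k+\gamma p/4+1$, and call $S$ *typical* if $1\le|S^c|\le k-\gamma p/4-2$. For large $p$, each condition fails with probability at most $\tau^2/2$.

**A view recovers the first factor.** For typical $B$, with $A=B^c$, let $F(B)$ be the first coordinate of $(G_A^\top G_A)^{-1}G_A^\top X_A$. Here $G_A$ consists of the rows in $A$. For other $B$, let $F(B)=0$. Take $J=J_F$ and $\varepsilon=\lambda_1$.

For typical $B$, the error $F(B)-Z_1$ is a linear function of $\xi$ with variance $\tau^2[(G_A^\top G_A)^{-1}]_{11}$. As a function of $G$, this variance is distributed as $\tau^2p/\chi^2_{|A|-k+1}$. Its mean is $\tau^2p/(|A|-k-1)\le4\tau^2/\gamma$. Thus $\Delta=\mathbb E_B\|F-Z_1\|^2$ satisfies
$$\mathbb E_G[\Delta]\le5\tau^2/\gamma .$$
By Equation 1, $\lambda_1\le\Delta/\|\bar F\|^2$.

**The novel features do not.** For typical $S$, let $m=|S^c|$. Let $\zeta(S)$ be the squared distance in $\mathbb R^k$ from the first coordinate vector to the row space of $G_{S^c}$. This row space is uniformly distributed, so $\zeta(S)$ has the $\mathrm{Beta}((k-m)/2,m/2)$ law. Hence
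$$\mathbb E_G[1/\zeta(S)]=\frac{k-2}{k-m-2}\le\frac4\gamma .$$
The mean $\bar F$ equals $\Pr[B\text{ typical}]\,Z_1$ plus a linear function of $\xi$. Comparing components in the span of $Z$ gives $\|Q_S\bar F\|^2\ge\zeta(S)/4$. The equality case of Lemma 3 gives $\lambda(S)\ge\eta(S)$, and so
$$\mathrm{Risk}_0(S)\le\frac{\lambda_1}{\eta(S)}\le\frac{\Delta}{\|Q_S\bar F\|^2}\le\frac{4\Delta}{\zeta(S)} .$$

**Fixing the matrix.** By Markov's inequality, with probability at least $1/2$ over $G$, both
$$\Delta\le\frac{20\tau^2}\gamma\qquad\text{and}\qquad\mathbb E_S\!\left[\frac{\mathbf 1[S\text{ typical}]}{\zeta(S)}\right]\le\frac{16}\gamma .$$
By standard Gaussian concentration, with probability tending to one, $\|G\|\le3$ and every row of $G$ has squared norm at least $\alpha/2$. Fix a $G$ with all these properties. Then
$$\mathbb E[\mathrm{Risk}_0(S)]\le1281\,\tau^2/\gamma^2 .$$

The covariance $GG^\top+\tau^2I$ has eigenvalues in $[\tau^2,10]$ and diagonal entries in $[\alpha/2,10]$. After rescaling, its condition number is at most $200/(\alpha\tau^2)$. If $\kappa\ge200/\alpha$, choose $\tau^2=200/(\alpha\kappa)$. The expected risk is then at most $\min\{1,C/(\kappa\gamma^2)\}$. For smaller $\kappa$, the trivial bound of one suffices, on any nondegenerate instance with $\Sigma=I$. This proves Corollary 6. □

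### 4.3. Necessary Novel Features

We prove the second part of Theorem 4. Fix $\delta>q$. Take $r=\lceil m(1-q)^{-m}\rceil$ groups of $m$ features each, with $m$ large. For group $j$ and position $i$, let
$$U_j=U+\xi_j,\qquad D_{ji}=Z_{ji}-\frac1m\sum_{l=1}^mZ_{jl},\qquad X_{ji}=D_{ji}+t\,U_j,$$
where $t>0$ is small. Take $J=K_q$ and $\varepsilon=5/m$. A complete group reveals $U_j$ through its sum, while an incomplete group reveals almost nothing about it.

The features are linearly independent. For every $t>0$, they span the orthogonal sum of $\mathcal U=\operatorname{span}\{U_j\}_j$ and the spaces $\mathcal D_j=\operatorname{span}\{D_{ji}\}_i$. Write $\mathcal D=\bigoplus_j\mathcal D_j$. As $t\to0$,
$$\mathcal H_B\ \longrightarrow\ \operatorname{span}\{U_j:\text{group }j\text{ is disjoint from }B\}\ \oplus\ \operatorname{span}\{D_{ji}:(j,i)\notin B\}.$$
Indeed, a complete group always spans $U_j$ and $\mathcal D_j$, and the remaining visible features converge to linearly independent vectors in the other spaces $\mathcal D_j$. Thus all the $Q_B$ converge, as does $K_q$. We first calculate with these limits, which preserve $\mathcal U$ and each $\mathcal D_j$.

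**The instance is nondegenerate.** Let $g=r^{-1}\sum_jU_j$, so that $\|g\|\ge1$ and $\|g-U\|^2=1/r$. Suppose $N$ groups are disjoint from $B$. The sum of their $U_j$, divided by $N+1$, has squared distance $1/(N+1)$ from $U$. Since $N$ is binomial with mean at least $m$, we have $\mathbb E[1/(N+1)]\le1/m$. Hence
$$\lambda_1\le\langle g,K_qg\rangle\le\frac2m+\frac2r\le\frac4m<\varepsilon .$$

**Transfer succeeds.** On $\mathcal D_j$, which has dimension $m-1$, permutation symmetry makes $K_q$ a multiple of the identity. If $b$ features of the group are hidden, then $Q_B$ has rank at least $b-1$ there. Taking traces shows that the multiple is at least $(qm-1)/(m-1)\ge q/2$ for large $m$.

Every group meets $S$ except with probability at most $r(1-\delta)^m$, which tends to zero because $\delta>q$. When every group meets $S$, we have $\mathcal H_S\subseteq\mathcal D$. Then $\lambda(S)\ge q/2$, and so $\varepsilon/\lambda(S)\le10/(qm)$.

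**The shared features are insufficient.** Suppose also that $\delta<1-q$. The probability that some group is contained in $S$ is at most $r\delta^m\to0$. If no group is contained in $S$, the span $\mathcal H_{S^c}$ of the shared features lies in $\mathcal D$. Writing $P=I-Q_{S^c}$, we obtain
$$\sup_{f\in\mathcal F}\|Pf\|^2\le\varepsilon\,\big\|K_q^{-1/2}PK_q^{-1/2}\big\|\le\frac{10}{qm}.$$

For fixed $m$ there are finitely many sets $S$, and $K_q\succeq q^pI$ for every $t$. The quantities $\lambda_1$, $\lambda(S)$ and $\|K_q^{-1/2}PK_q^{-1/2}\|$ therefore converge to their limiting values as $t\to0$. For sufficiently small $t>0$, the instance is nondegenerate and both bounds hold with $20/(qm)$ in place of $10/(qm)$. Applying Lemma 3 and letting $m\to\infty$ completes the proof of Theorem 4. □
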